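# A Lower Bound for Deterministic Reduced Methods in the Robust Optimization of PDEs with Rough Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many gradient evaluations are needed to minimize a tracking type cost functional constrained by a diffusion equation. The diffusion coefficient is a measurable random field with fixed contrast and unknown law. The optimizer is deterministic and sees only expected states and expected adjoint states, with errors that are polynomially small in the regularization parameter $\alpha$. All counts below are worst case and hold up to logarithmic factors. For robust control in dimension $d\ge2$, every such method needs $\alpha^{-1/6}$ evaluations merely to halve the excess cost. Hence no preconditioner built from this information is robust in $\alpha$. For $d=2$ the bound is attained, and the optimal count is $(1+\theta/\sqrt\alpha)^{1/3}$, where $\theta\in[0,2]$ is the total weight on the variance of the state. If the optimizer may also store independent realizations of the coefficient, then $\alpha^{-1/2}$ of them are necessary and sufficient to make the count for robust control polylogarithmic.

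**Key words.** Robust optimization, stochastic PDEs, reduced Hessian, preconditioning, oracle complexity

**AMS subject classifications.** 35Q93, 49M41, 65F08, 65K10, 65Y20

## 1. Introduction

We consider the robust control problem for an elliptic partial differential equation (PDE) with a random coefficient: one deterministic source term has to keep the random state close to a target. Van Barel and Vandewalle [16] solve it in the reduced formulation, because the states of all samples do not fit in memory. A multilevel Monte Carlo estimator supplies gradients and Hessian vector products to a conjugate gradient (CG) type optimizer. Their Theorem 7.1 bounds the total cost by a multiple of the cost of one gradient evaluation, provided that the optimizer converges linearly. Cost estimates for later multilevel methods can be found in, e.g., [3, 10].

That theorem treats the regularization parameter $\alpha$ as fixed and absorbs the convergence rate in its constant. However, the reduced Hessian has a condition number of order $1/\alpha$, and the experiments in [16] use $\alpha=10^{-5}$ and $10^{-6}$. One would therefore like an optimizer whose iteration count does not depend on $\alpha$.

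For a deterministic coefficient such methods exist [13]. For random coefficients, Nobile and Vanzan [12] construct preconditioners for small $\alpha$, but these act on the coupled system of all states and adjoints. Lower bounds are known for general linear systems [11], and Liu et al. [8] obtain a cube root law for quadratics whose Hessian has bounded trace. Their hard instances are unstructured matrices, whereas elliptic operators are highly structured. For example, the solution operator of a single elliptic PDE can be recovered from polylogarithmically many solves [14]. We know of no earlier lower bound that grows with $1/\alpha$ for the number of evaluations in robust elliptic control.

This paper shows that, for bounded measurable coefficients, no deterministic reduced method is robust in $\alpha$. Let $\theta$ be the total weight on the variance of the state. Up to logarithms, at least $(\theta/\sqrt\alpha)^{1/3}$ evaluations of polynomial accuracy are needed, even if the contrast is arbitrarily close to one. In two dimensions, a preconditioned CG method attains this count. For robust control the optimal order is thus $\alpha^{-1/6}$, compared with the usual estimate $\alpha^{-1/2}$ for plain CG. Average control without a variance penalty, which belongs to the same family of problems by [16, Theorem 2.1], needs only polylogarithmically many evaluations.

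The lower bound hides a tridiagonal matrix in the correlations between small cells of the random medium, and then applies Nemirovski's resisting oracle argument [11]. The main obstacle is that the Hessian multiplies these correlations by a Green's function, whose near field would expose them. We therefore construct a field in which nearby cells are uncorrelated while distant cells are correlated.

Section 2 states the model problem and Section 3 defines the class of methods. Section 4 constructs the difficult problems, and Section 5 derives the lower bound. Section 6 gives the upper bounds. Section 7 discusses what remains open.

## 2. Model problem and cost functional

Fix $d\ge2$ and $\Lambda>1$, and let $D=(0,1)^d$. The state solves

$$-\nabla\cdot(k\nabla y)=u\ \text{ on } D,\qquad y=0\ \text{ on }\partial D. \tag{2.1}$$

A scalar measurable random field $k$ is *admissible* if $\Lambda^{-1}\le k\le\Lambda$. We write $y=Su$ and $\bar S=\mathbb E[S]$, and denote the solution operator for $k=1$ by $G$. These operators are self-adjoint on $L^2(D)$, whose inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. In the sense of quadratic forms,

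$$\Lambda^{-1}G\le S\le\Lambda G,\qquad \Lambda^{-1}G\le \bar S\le\Lambda G. \tag{2.2}$$

The constants $c$, $C$ and those implicit in $\lesssim$ and $\eqsim$ depend only on $d$ and $\Lambda$.

Let $0<\alpha\le1$ and $\|y_D\|\le1$. With $V=\mathbb E[S^2]-\bar S^2\ge0$, the integrated variance of the state is $(Vu,u)$. The cost functional of [16] is

$$J(u)=\mathbb E\|Su-y_D\|^2+\gamma(Vu,u)+\alpha\|u\|^2=\|\bar Su-y_D\|^2+\theta(Vu,u)+\alpha\|u\|^2,$$

where $\theta=1+\gamma$. We assume $0\le\theta\le2$. Robust control corresponds to $\theta\ge1$, and pure average control to $\theta=0$. Put

$$H=\bar S^2+\theta V+\alpha,\qquad b=\bar Sy_D,\qquad \|u\|_H^2=(Hu,u),\qquad T=\theta/\sqrt\alpha.$$

Then $\nabla J(u)=2(Hu-b)$, and

$$J(0)-J(u)=2(b,u)-\|u\|_H^2,\qquad J(u)-\min J\le\frac{\|\nabla J(u)\|^2}{4\alpha}. \tag{2.3}$$

## 3. Reduced methods

Let $0<\delta\le1/3$ and $L=\log(1/(\alpha\delta))$. An *evaluation* at $v\in L^2(D)$ returns two functions $w_1,w_2$ with

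$$\|w_\nu-\mathbb E[S^\nu]v\|\le\delta\|v\|,\qquad \nu=1,2. \tag{3.1}$$

A gradient, a Hessian vector product or a value of $J$ can be assembled from two evaluations.

A *reduced method with $M$ stored realizations* is given the parameters, the target and $M\ge0$ independent realizations of $k$. It requests evaluations one at a time and then returns a control. The requests and the output are arbitrary deterministic functions of what it has seen. All other computation is free, including exact PDE solves with any coefficient that the method knows.

The law of $k$ is not given, and nothing beyond (3.1) may be assumed about the errors. For $M=0$ this models an optimizer that uses its estimator as a black box of known accuracy.

For $0<\tau\le1$, let $N$ be the least positive integer for which some method with at most $N$ evaluations has the following property. For every admissible field and every target, with probability at least $1/2$, all answers satisfying (3.1) lead to an output with $\|\nabla J(u)\|\le\tau$. The probability refers only to the stored realizations.

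## 4. A family of difficult problems

In this section the coefficient is a symmetric matrix field. It is replaced by a scalar one in Section 5. Assume that $\alpha$ is sufficiently small, and put

$$h=\alpha^{1/4},\qquad \epsilon=1/L.$$

Let $n$ be a $d$-th power of an integer, with $2\le n\le1/h$. A *cell* is a cube of side $2h$, and a *block* is a cube of side $\ell=2hn^{1/d}$ consisting of $n$ cells. We place $P\eqsim\ell^{-d}$ blocks such that the balls of radius $C_0\ell$ around their centers are disjoint and lie in $[\frac14,\frac34]^d$. The large constant $C_0=C_0(d)$ is fixed in Section 5.1. Cells are denoted by $i,j$ and blocks by $X,Y$. Note that $Pn\eqsim h^{-d}$.

### 4.1. Twisted cells

Fix $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$, equal to $1$ on $[0.2,0.3]$ and to $-1$ on $[0.6,0.7]$. In each cell, let $z$ be the position relative to the center. Given one sign $\xi_i=\pm1$ per cell, let $F_\xi$ rotate each point of cell $i$ in the $(z_1,z_2)$ plane over the angle $\xi_i\epsilon\chi(|z|/h)$. Outside the cells, $F_\xi$ is the identity.

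The map $F_\xi$ is a volume preserving diffeomorphism with $|\nabla F_\xi-I|\lesssim\epsilon$. Hence $\Phi_\xi g=g\circ F_\xi$ is unitary on $L^2(D)$. A change of variables in the weak form of (2.1) shows that the coefficient $A_\xi=(\nabla F_\xi^{\top}\nabla F_\xi)^{-1}$ has the solution operator

$$S_\xi=\Phi_\xi G\Phi_\xi^*,\qquad\text{so that}\qquad S_\xi^2=\Phi_\xi G^2\Phi_\xi^*. \tag{4.1}$$

This is Tartar's change of variables, known from the inverse conductivity problem [7]. It is useful here because $\Phi_\xi$ is affine in the signs:

$$\Phi_\xi=\bar\Phi+\sum_i\xi_iZ_i,\qquad \bar\Phi=\tfrac12(\Phi_{\mathbf 1}+\Phi_{-\mathbf 1})=\bar\Phi^*,\qquad Z_i=\tfrac12 1_i(\Phi_{\mathbf 1}-\Phi_{-\mathbf 1}).$$

Here $1_i$ is the indicator of cell $i$. The operator $Z_i$ acts within that cell and has norm at most one. Integrating along the rotation gives

$$\|Z_ig\|\le\epsilon h\|\nabla g\|_{L^2(i)}. \tag{4.2}$$

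In cell $i$ we have $Z_ix_1=-\sin(\epsilon\chi)z_2$ and $Z_ix_2=\sin(\epsilon\chi)z_1$. Constants and the other coordinates are mapped to zero. Define

$$a=\|Z_ix_1\|\eqsim\epsilon h^{1+d/2},\qquad \psi_i=a^{-1}Z_ix_1.$$

The $\psi_i$ are smooth and orthonormal, with $\|\nabla\psi_i\|\lesssim h^{-1}$ and $\|\Delta\psi_i\|\lesssim h^{-2}$.

We also need dual functions. Let $\Sigma_+$ and $\Sigma_-$ be the shells in cell $i$ where $|z|/h$ lies in $[0.2,0.3]$ and $[0.6,0.7]$, respectively, and set

$$\varphi_i=-\frac{a\,z_2}{2\sin\epsilon}\left(\frac{1_{\Sigma_+}}{\int_{\Sigma_+}z_2^2}-\frac{1_{\Sigma_-}}{\int_{\Sigma_-}z_2^2}\right).$$

Then $\|\varphi_i\|\lesssim1$. Since $\varphi_i$ is odd in $z_2$ and $\bar\Phi z_2=\cos(\epsilon\chi)z_2$, every affine function $q$ satisfies

$$(\varphi_i,q)=(\varphi_i,\bar\Phi q)=0,\qquad(\varphi_i,Z_iq)=a\,\partial_1q. \tag{4.3}$$

In particular, $(\varphi_i,\psi_i)=1$.

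### 4.2. Stochastic field

Define a symmetric tridiagonal $n\times n$ matrix $\Gamma$ by

$$\zeta^{\top}\Gamma\zeta=\frac16\sum_{l=1}^{n-1}\frac1l\left(\sqrt{l+1}\,\zeta_{l+1}-\sqrt l\,\zeta_l\right)^2.$$

The $l$-th summand is at most $4\zeta_{l+1}^2+2\zeta_l^2$, so $0\le\Gamma\le I$. The vector $w=(l^{-1/2})_{l=1}^n$ satisfies $\Gamma w=0$ and $|w|^2\lesssim L$. Telescoping and the Cauchy–Schwarz inequality give

$$\zeta_n=0\quad\Longrightarrow\quad\zeta_1^2\le3n^2\,\zeta^{\top}\Gamma\zeta. \tag{4.4}$$

The family is parametrized by one orthogonal $n\times n$ matrix $U_X$ per block. Its rows are indexed by the cells of $X$, and its first column is $n^{-1/2}(1,\dots,1)^{\top}$. We want the signs to have the covariance matrix $B$ with blocks

$$B_{XX}=I,\qquad B_{XY}=\rho\,U_X\Gamma U_Y^{\top}\quad(X\ne Y). \tag{4.5}$$

**Lemma 4.1 (Existence of the signs).** *There is a $\rho\eqsim1/L$, with $\rho\le1$ and independent of the $U_X$, for which $B$ is the covariance matrix of a random sign vector with mean zero.*

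*Proof.* Let $\hat B$ be the matrix (4.5) with $\rho=1$. It is the sum of $(U_X\Gamma U_Y^{\top})_{X,Y}$ and the block diagonal matrix with blocks $U_X(I-\Gamma)U_X^{\top}$. It is thus positive semidefinite with unit diagonal.

The inequality of Charikar and Wirth [6] states that, for such a matrix of size $m$ and any symmetric $W$ with zero diagonal,

$$\max_{\xi\in\{\pm1\}^m}\xi^{\top}W\xi\ge\frac{c}{\log m}\operatorname{tr}(W\hat B).$$

The left side is also nonnegative, and here $\log m\lesssim L$. For a suitable $\rho\eqsim1/L$, no hyperplane therefore separates the off-diagonal part of $\rho\hat B$ from those of the matrices $\xi\xi^{\top}$. Hence $B$ is a convex combination of the $\xi\xi^{\top}$. An independent global sign makes the mean zero. ∎

Let $p=1/(4M+4)$. With probability $1-p$ the coefficient is the identity. With probability $p$ it is $A_\xi$, where $\xi$ is drawn according to Lemma 4.1. By (4.1),

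$$\mathbb E[S^\nu]=(1-p)G^\nu+p\,\bar\Phi G^\nu\bar\Phi+p\sum_{i,j}B_{ij}Z_iG^\nu Z_j^*,\qquad\nu=1,2. \tag{4.6}$$

### 4.3. Target state

Let

$$\Psi=(Pn)^{-1/2}\sum_i\psi_i,\qquad y_D=-c_1h^2\Delta\Psi,$$

where $c_1\eqsim1$ is chosen such that $\|y_D\|\le1$. The target does not depend on the $U_X$.

For each realization $A$ of the coefficient,

$$(-\Delta\Psi,Su)=(\Psi,u)+\int_D(I-A)\nabla\Psi\cdot\nabla Su.$$

We have $|I-A|\lesssim\epsilon$ and $\|\nabla\Psi\|\lesssim h^{-1}$. Since $2h^2\bar S\le\bar S^2+\alpha$, we also have $\mathbb E\|\nabla Su\|^2\lesssim(\bar Su,u)\le h^{-2}\|u\|_H^2$. Taking expected values gives

$$|(b,u)-c_1h^2(\Psi,u)|\lesssim\epsilon\|u\|_H\qquad\text{for all }u\in L^2(D). \tag{4.7}$$

### 4.4. Attainable decrease of the cost

By (2.3), the best multiple of a control $u$ lowers the cost by $(b,u)^2/\|u\|_H^2$. We first bound this quantity for controls that miss the last column of every $U_X$. Write $u_X=((u,\psi_i))_{i\in X}\in\mathbb R^n$.

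**Lemma 4.2 (Poor controls).** *Assume $n^3\lesssim pT\epsilon^2L^{-4}$. If $u_X$ is orthogonal to the last column of $U_X$ for every $X$, then $|(b,u)|\lesssim L^{-1}\|u\|_H$.*

*Proof.* Put $\zeta=P^{-1/2}\sum_XU_X^{\top}u_X$. Then $\zeta_1=(\Psi,u)$ and $\zeta_n=0$.

Fix $g_0\in C_c^\infty(D)$ with $g_0=x_1$ on $[\frac14,\frac34]^d$, and let $f_0=-\Delta g_0$. Because $f_0$ vanishes on the cells,

$$S_\xi f_0=\Phi_\xi g_0=\bar\Phi g_0+a\sum_i\xi_i\psi_i.$$

The Cauchy–Schwarz inequality, the law of total variance and $\rho\Gamma\le I$ yield

$$\|f_0\|^2(Vu,u)\ge\operatorname{Var}(Su,f_0)\ge pa^2\sum_{i,j}B_{ij}(u,\psi_i)(u,\psi_j)\ge pa^2\rho P\,\zeta^{\top}\Gamma\zeta.$$

Now $a^2P\eqsim\epsilon^2h^2/n$ and $\theta=Th^2$. With (4.4) we obtain

$$h^4(\Psi,u)^2\lesssim\frac{n^3}{pT\rho\epsilon^2}\,\theta(Vu,u)\lesssim L^{-3}\|u\|_H^2.$$

The claim follows from (4.7). ∎

A control aligned with the null vector $w$ does much better, because the fluctuations that it generates in different blocks do not add up coherently.

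**Lemma 4.3 (A good control).** *For every choice of the $U_X$ there is a $u^*\neq0$ with $(b,u^*)\gtrsim L^{-1/2}\|u^*\|_H$.*

*Proof.* Let $u^*=\sum_i\mu_i\varphi_i$ with $(\mu_i)_{i\in X}=P^{-1/2}U_Xw$. Then

$$(\Psi,u^*)=w_1=1,\qquad\|u^*\|^2\lesssim\sum_i\mu_i^2=|w|^2\lesssim L.$$

We show that $\mathbb E\|Su^*\|^2\lesssim h^4L$. Since $H\le2\mathbb E[S^2]+h^4$, this gives $\|u^*\|_H\lesssim h^2\sqrt L$. The lemma then follows from (4.7), because $L$ is large.

By (4.1), with $\mathbb E_\xi$ the expected value over the signs,

$$\mathbb E\|Su^*\|^2\le\|Gu^*\|^2+\|G\bar\Phi u^*\|^2+\mathbb E_\xi\Big\|\sum_i\xi_i\mu_iGZ_i^*\varphi_i\Big\|^2. \tag{4.8}$$

We estimate these terms by testing with $f\in L^2(D)$. Let $g=Gf$. Expanding in sines shows that $\|\nabla^2g\|=\|f\|$.

On cell $i$, the function $g$ is within $Ch^2\|\nabla^2g\|_{L^2(i)}$ of an affine function in the $L^2$-norm. By (4.3),

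$$|(u^*,g)|+|(u^*,\bar\Phi g)|\lesssim h^2|w|\,\|f\|.$$

This bounds the first two terms of (4.8).

For the third term we use the following inequality. If $X'\subset X''$ are axis-parallel cubes with sides $\ell'\le\ell''$, and $\langle v\rangle_{X''}$ denotes the average over $X''$, then

$$\|v-\langle v\rangle_{X''}\|_{L^2(X')}\lesssim\ell'\log(2\ell''/\ell')\,\|\nabla v\|_{L^2(X'')}. \tag{4.9}$$

To see this, join the two cubes by $O(\log(2\ell''/\ell'))$ nested cubes whose sides at most double. By Poincaré's inequality and $d\ge2$, consecutive averages differ by at most $C(\ell')^{1-d/2}\|\nabla v\|_{L^2(X'')}$. One more application on $X'$ gives (4.9).

For $i\in X$, let $q_X$ be an affine function with gradient $\langle\nabla g\rangle_X$. By (4.3),

$$(GZ_i^*\varphi_i,f)=a\langle\partial_1g\rangle_X+(\varphi_i,Z_i(g-q_X))=:(\sigma_X,f)+(r_i,f).$$

*The terms $\sigma_X$.* Apply (4.9) to $X\subset D$ and note that $\langle\partial_1g\rangle_D=0$. This gives $\|\sigma_X\|\lesssim a\ell^{1-d/2}L\lesssim h^2$. The sums $\Xi_X=\sum_{i\in X}\xi_i\mu_i$ have variance $|w|^2/P$. They are uncorrelated, because $\mathbb E_\xi[\Xi_X\Xi_Y]=\rho P^{-1}w^{\top}\Gamma w=0$ for $X\ne Y$. Hence

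$$\mathbb E_\xi\Big\|\sum_X\Xi_X\sigma_X\Big\|^2\lesssim h^4|w|^2.$$

*The terms $r_i$.* By (4.2), and by (4.9) for the cell $i\subset X$,

$$|(r_i,f)|\lesssim\epsilon h^2L\|\nabla^2g\|_{L^2(X)}.$$

The Riesz representation theorem provides matrix fields $\Theta_i$, supported in $X$, with $(r_i,f)=(\Theta_i,\nabla^2g)$ and $\|\Theta_i\|\lesssim h^2$. Fields from different blocks have disjoint supports, and signs within one block are uncorrelated. Therefore

$$\mathbb E_\xi\Big\|\sum_i\xi_i\mu_ir_i\Big\|^2\le\mathbb E_\xi\Big\|\sum_i\xi_i\mu_i\Theta_i\Big\|^2=\sum_i\mu_i^2\|\Theta_i\|^2\lesssim h^4|w|^2.$$

This bounds the third term of (4.8). ∎

## 5. Lower bound

### 5.1. Information contained in an evaluation

The $U_X$ enter (4.6) only through pairs of distinct blocks. Between such blocks the Green's function has low numerical rank, as in the theory of hierarchical matrices [4].

Let $\Pi_X$ be the orthogonal projection onto the polynomials of degree at most $r$ on $X$, extended by zero. Let $f$ be supported in a block $Y\ne X$, and let $\nu\in\{1,2\}$. Then $g=G^\nu f$ is biharmonic in the ball of radius $C_0\ell$ around $X$, and $\|g\|\le\|f\|$.

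A biharmonic function on the unit ball satisfies the interior estimate $|\partial^\beta g|\le C^{|\beta|+1}\beta!\,\|g\|_{L^2}$ on the ball of radius $1/2$. Rescale and choose $C_0$ large. The Taylor polynomial of degree $r$ then approximates $g$ in $L^2(X)$ within $2^{-r}\|f\|$. Applying this bound and its adjoint gives

$$\|1_XG^\nu1_Y-\Pi_XG^\nu\Pi_Y\|\le2^{1-r}.$$

Define $\hat S_\nu$ by replacing $G^\nu$ with $\Pi_XG^\nu\Pi_Y$ in those terms of the sum in (4.6) that have $i\in X$, $j\in Y$ and $X\ne Y$. There are at most $h^{-2d}$ such terms. For some $r\lesssim L$ we thus have

$$\|\hat S_\nu-\mathbb E[S^\nu]\|\le\delta/2. \tag{5.1}$$

The rank of $\Pi_X$ is then $R\lesssim L^d$.

**Lemma 5.1 (Resisting oracle).** *Let $t(R+1)+2<n$. For any deterministic method that makes at most $t$ requests, there are matrices $U_X$ with the following property. If each request $v$ is answered by $\hat S_1v$ and $\hat S_2v$, then the output $u$ has $u_X$ orthogonal to the last column of $U_X$ for every $X$.*

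*Proof.* Let $\pi_{Y,1},\dots,\pi_{Y,R}$ be an orthonormal basis of the range of $\Pi_Y$. For a request $v$, put

$$v_{Y,l}=((v,Z_j\pi_{Y,l}))_{j\in Y}\in\mathbb R^n.$$

The answers depend on the unknown matrices only through the vectors $U_X\Gamma U_Y^{\top}v_{Y,l}$.

Suppose that the first $m$ columns of all matrices have been fixed, and that they determine all earlier answers. Initially $m=1$. On a new request, fix $R$ more orthonormal columns of each $U_Y$, such that the first $m+R$ columns span a space containing $v_{Y,1},\dots,v_{Y,R}$.

The vector $U_Y^{\top}v_{Y,l}$ is now determined and vanishes beyond entry $m+R$. Since $\Gamma$ is tridiagonal, $\Gamma U_Y^{\top}v_{Y,l}$ vanishes beyond entry $m+R+1$. Fixing one more column of each matrix thus determines the answer.

When the method returns $u$, fix one further column of each $U_X$ such that $u_X$ lies in the span of the fixed columns. Fewer than $n$ columns have been used. Any orthogonal completion has the required property. ∎

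### 5.2. Number of evaluations

**Theorem 5.2 (Lower bound for reduced methods).** *There are $\alpha_0,c>0$, depending only on $d\geq2$ and $\Lambda>1$, such that the following holds for $\alpha\le\alpha_0$. Consider a reduced method with $M$ stored realizations and at most $t$ evaluations, where*

$$1\le t\le L^{-d-2}\left(\frac{\theta}{(M+1)\sqrt\alpha}\right)^{1/3}.$$

*Then there are a target, an admissible field with finitely many realizations, and answers satisfying (3.1), such that with probability at least $3/4$ the output satisfies*

$$J(u)-\min J\ge\tfrac12\big(J(0)-\min J\big)\qquad\text{and}\qquad\|\nabla J(u)\|>c\sqrt{\alpha/L}.$$

*Proof.* Let $n$ be the smallest $d$-th power that exceeds $t(R+1)+2$. Then $n\lesssim tL^d$, so $n^3\lesssim pTL^{-6}$. Hence the hypothesis of Lemma 4.2 holds, and $n\le1/h$ for small $\alpha$.

Take the target of Section 4.3. Apply Lemma 5.1 to the method with all stored realizations equal to $k=1$. Lemmas 4.2 and 4.3 give

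$$|(b,u)|\lesssim L^{-1}\|u\|_H,\qquad(b,u^*)\gtrsim L^{-1/2}\|u^*\|_H. \tag{5.2}$$

By Appendix A, each $A_\xi$ can be replaced by a scalar coefficient $k_\xi$ with values in $[\Lambda^{-1},\Lambda]$, while changing its solution operator by an arbitrarily small amount in norm. We make this change so small, in terms of $\alpha$ and $\delta$, that $\mathbb E[S]$ and $\mathbb E[S^2]$ move by at most $\delta/2$, $H$ by at most $\alpha/2$, and $b$ by at most $\sqrt\alpha/L$. By (5.1) the answers satisfy (3.1) for the scalar field. Since $H\ge\alpha$, both estimates in (5.2) persist.

With probability at least $1-Mp\ge3/4$, all stored realizations equal $1$, and the method does return $u$. From (2.3) and (5.2),

$$J(0)-J(u)\lesssim L^{-2},\qquad J(0)-\min J\gtrsim L^{-1}.$$

For large $L$ this proves the first claim and gives $J(u)-\min J\gtrsim1/L$. The second claim then follows from (2.3). ∎

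*Remark.* The answers come from two fixed self-adjoint operators. Gradients that are exact for a nearby functional, as in [16, Theorem 6.1], therefore do not avoid the bound. Neither does knowledge of the mean coefficient. If Appendix A is applied with the same partition and frequency for all $\xi$, then each value $k_\xi(x)$ depends on at most one sign, and $\mathbb E[k]$ is independent of the $U_X$.

*Remark.* For matrix valued coefficients the last replacement is unnecessary. Taking $\epsilon=h^\beta/L$ with $0<\beta<1$ makes the $A_\xi$ uniformly $\beta$-Hölder continuous. The same proof then gives the theorem for such fields, with $\sqrt\alpha$ replaced by $\alpha^{(1-\beta)/2}$ in the bound on $t$.

## 6. Preconditioned optimization

Put $s=\sqrt\alpha$, $Q=(\bar S+s)^{-1}$ and $K=QHQ$. This factorization is in the spirit of Pearson and Wathen [13]. A similar averaged operator, inverted by an inner iteration, is used in [12].

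### 6.1. Spectrum of the preconditioned Hessian

**Lemma 6.1 (Outlying eigenvalues).** *We have $K\ge\frac12$ and $\|K\|\lesssim1+T$. For every $j\ge1$, the spectrum of $K$ above*

$$\lambda_j^*=1+CTj^{-2/d}\log(2j)$$

*consists of at most $j$ eigenvalues, counted with multiplicity.*

*Proof.* The operator $Q(\bar S^2+\alpha)Q$ lies between $\frac12$ and $1$, and $0\le QVQ\le\mathbb E[QS^2Q]$. By (2.2),

$$\|QS^{1/2}\|^2\le\Lambda^2\|Q\bar SQ\|\le\frac{\Lambda^2}{4s}.$$

This proves the first two claims.

Let $g_i\eqsim i^{-2/d}$ be the eigenvalues of $G$, and let $\Pi$ project onto its first $j$ eigenfunctions. Split $S^2=S\Pi S+S(I-\Pi)S$. Using (2.2) again,

$$\operatorname{tr}(QS\Pi SQ)\lesssim s^{-1}\sum_{i\le j}g_i,\qquad\|QS(I-\Pi)SQ\|\lesssim s^{-1}g_{j+1}.$$

Both bounds survive taking expected values. The $(j+1)$-th eigenvalue of a positive operator is at most its trace divided by $j$, and $\sum_{i\le j}g_i\lesssim j^{1-2/d}\log(2j)$. The min–max principle completes the proof. ∎

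### 6.2. Algorithm

The method applies CG to $Kx=Qb$ and returns $u\approx Qx$. The evaluation errors are handled as follows.

*Applying $Q$.* Starting from $x=0$, iterate

$$x\leftarrow x+\Lambda^{-1}(G+s)^{-1}\big(v-(\bar S+s)x\big). \tag{6.1}$$

By (2.2), this contracts by the factor $1-\Lambda^{-2}$ in the norm $|x|_*=((G+s)x,x)^{1/2}$. An evaluation error perturbs one step by at most $(\delta/s)|x|_*$. If $\delta/s\le\Lambda^{-2}/2$, then $O(L)$ steps give $|x-Qv|_*\lesssim(\delta/s)|Qv|_*$, and hence

$$\|x-Qv\|\lesssim\delta s^{-2}\|v\|.$$

Consequently, $O(L)$ evaluations produce $Kv$ with an error of at most $\eta\|v\|$, where $\eta\eqsim\delta s^{-3}$. They also produce a function $\tilde f$ with $\|\tilde f-Qb\|\le\eta$.

*Outer iteration.* Starting from $\tilde f$, build orthonormal vectors $v_1,\dots,v_m$ by the Arnoldi process. Let $\tilde w_i$ be the computed value of $Kv_i$, and replace it by

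$$w_i=\tilde w_i+\sum_{l<i}\big((\tilde w_l,v_i)-(\tilde w_i,v_l)\big)v_l.$$

Then $(w_i,v_l)=(w_l,v_i)$ for all $i,l$, and $\|w_i-Kv_i\|\le3\sqrt m\,\eta$.

Let $\Pi$ project onto the span of the $v_i$. Define $E$ by $Ev_i=w_i-Kv_i$ and $E(I-\Pi)=0$. The operator

$$\tilde K=K+E+E^*(I-\Pi)$$

is self-adjoint, and satisfies $\tilde Kv_i=w_i$ and $\|\tilde K-K\|\le6m\eta$. The Galerkin solution $x$ in the span of the $v_i$, computed from the $w_i$, is therefore the exact $m$-th CG iterate for $\tilde Kx=\tilde f$. If the process stops early, $x$ solves this equation exactly.

### 6.3. Performance

**Theorem 6.2 (Upper bound without stored realizations).** *There is a $c>0$ such that, for $M=0$ and $\delta\le c(\alpha\tau)^2$,*

$$N\lesssim(1+T)^{d/(2d+2)}L^{5/2}.$$

*Proof.* Let $j=\lceil(1+T)^{d/(2d+2)}\rceil$ and $L_0=\log(3/(\alpha\tau))\le L$. Then $\lambda_j^*\lesssim j^2L_0$.

Assume for now that $6m\eta\le1/4$. Apart from at most $j$ larger eigenvalues $\lambda_l$, the spectrum of $\tilde K$ lies in $[\frac14,\lambda_j^*+\frac14]$. Following [2], bound the CG error using the product of $\prod_l(1-\lambda/\lambda_l)$ and a Chebyshev polynomial for this interval. The relative error in the energy norm is at most

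$$2\exp\!\Big(-\frac{m-j}{2\sqrt{\lambda_j^*}}\Big).$$

We have $\|\tilde K\|\lesssim1/s$ and $\|\tilde f\|\lesssim1$. For any fixed $c'>0$, some $m\lesssim jL_0^{3/2}$ thus gives $\|\tilde Kx-\tilde f\|\le c'\tau$ and $\|x\|\lesssim1$. For this $m$,

$$m\eta\lesssim s^{-7/2}L_0^{3/2}\delta\le c\,\alpha^{1/4}\tau^2L_0^{3/2}\lesssim c\,\tau,$$

which justifies the assumption if $c$ is small. Finally,

$$\tfrac12\nabla J(u)=Q^{-1}(Kx-Qb)+H(u-Qx).$$

Since $\|Q^{-1}\|+\|H\|\lesssim1$, this has norm $O((c+c')\tau)$. Choose $c'$ and then $c$ small enough. The method uses $O(mL)$ evaluations. ∎

For $\theta=0$ the count is polylogarithmic. The same holds for a single unknown coefficient, since then $V=0$.

### 6.4. Using stored realizations

With enough realizations one can precondition by a subsampled Hessian, a standard device in stochastic optimization; see, e.g., [5].

**Theorem 6.3 (Upper bound with stored realizations).** *There are $c,C>0$ such that $N\lesssim L$ whenever $1\le\theta\le2$, $\delta\le c(\alpha\tau)^2$ and $M\ge CL/\sqrt\alpha$.*

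*Proof.* In this range, $H\eqsim\mathbb E[S^2]+\alpha$. Let $\Pi$ project onto the $m\lesssim\alpha^{-d/2}$ eigenfunctions of $G$ with eigenvalue above $\alpha$. By (2.2), $\|S(I-\Pi)\|^2\lesssim\alpha$. Every realization therefore satisfies

$$W:=\Pi S^2\Pi+\alpha\eqsim S^2+\alpha\lesssim\bar S+\alpha\lesssim H/s.$$

Thus $W\le\kappa\,\mathbb E[W]$ with $\kappa\lesssim1/s$, and $W$ is deterministic on the kernel of $\Pi$.

By the matrix Chernoff inequality [15, Theorem 1.1], the average of $M$ independent copies of such an $m\times m$ matrix lies between $\frac12\mathbb E[W]$ and $\frac32\mathbb E[W]$, except with probability $2m\,e^{-M/(12\kappa)}$. For large $C$, with probability at least $1/2$,

$$\hat H=\frac1M\sum_{i=1}^MS_i^2+\alpha\eqsim H,$$

where the $S_i$ belong to the stored realizations.

Now run iteration (6.1) for $Hu=b$, with $\hat H$ in place of $G+s$ and a small constant step size. The same analysis, with $\alpha$ in place of $s$, gives a gradient of norm $O(\delta\alpha^{-2})$ after $O(L)$ steps. This is at most $\tau$ for small $c$. ∎

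Combining Theorems 5.2, 6.2 and 6.3 gives the following result.

**Corollary 6.4 (Optimal number of evaluations).** *Let $\tau=\alpha^{r_1}$ and $\delta=\alpha^{r_2}$, with fixed $r_1>1/2$ and $r_2>2+2r_1$. As $\alpha\to0$, the following hold up to powers of $\log(1/\alpha)$.*

1. *For $M=0$ and $0\le\theta\le2$, the number $N$ lies between $(1+\theta/\sqrt\alpha)^{1/3}$ and $(1+\theta/\sqrt\alpha)^{d/(2d+2)}$. For $d=2$ the two bounds coincide.*
2. *For $1\le\theta\le2$ and every $d\ge2$, storing $\alpha^{-1/2}$ realizations is necessary and sufficient for $N$ to be polylogarithmic.*

## 7. Conclusions and further work

We determined how far the outer iteration of the reduced approach can be accelerated for rough random coefficients. For deterministic methods in two dimensions, robust control takes $\alpha^{-1/6}$ evaluations in the worst case, up to logarithms. The obstruction is the variance of the state, since pure average control needs only polylogarithmically many. Preconditioning with stored realizations removes it, but only if their number grows like $\alpha^{-1/2}$.

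The lower bound has a definite scope. It counts evaluations and not their individual cost, so it does not bound the total work. It is a worst case over laws and makes no claim about the particular lognormal field of [16]. It is also asymptotic, and because of the logarithmic factors it is not informative at the values of $\alpha$ used there.

Randomized requests and exact evaluations ($\delta=0$) are not covered. For $d=3$ the exponent of $\theta/\sqrt\alpha$ is only shown to lie between $1/3$ and $3/8$. The optimal count for intermediate values of $M$ also remains open.

## Appendix A. Scalar coefficients

This appendix verifies the approximation used in Theorem 5.2, which goes back to Marino and Spagnolo [9]. Let $A$ be a continuous symmetric matrix field on $\bar D$ that is sufficiently close to $I$, in terms of $d$ and $\Lambda$. We show that its solution operator $S_A$ is a norm limit of solution operators of scalar coefficients with values in $[\Lambda^{-1},\Lambda]$.

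Since $\|S_A-S_{A'}\|\lesssim\|A-A'\|_\infty$, we may partition $D$ into small cubes and replace $A$ on each cube by its value at the center. On one cube, use orthonormal coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $\lambda=\max_i\lambda_i$.

Let $\kappa_i$ be the $1$-periodic function that takes the values $1\pm\sqrt{1-\lambda_i/\lambda}$ on the two half periods. Its arithmetic mean is $1$ and its harmonic mean is $\lambda_i/\lambda$. Put

$$\kappa(x)=\lambda\prod_i\kappa_i(x_i),\qquad k_m(x)=\kappa(mx).$$

These values lie in $[\Lambda^{-1},\Lambda]$ if $A$ is close enough to $I$.

The periodic field $(\lambda_i/\lambda)\kappa_i(x_i)^{-1}e_i$ is a gradient with mean $e_i$. Its product with $\kappa$ is divergence free and has mean $\lambda_ie_i$. It thus solves the cell problem, and the homogenized matrix is $A$.

By periodic homogenization and the locality of H-convergence [1, Chapter 1], the coefficients $k_m$, defined cube by cube, H-converge to $A$ on $D$. In particular, $S_{k_m}f_m\rightharpoonup S_Af$ in $H_0^1(D)$ whenever $f_m\to f$ in $H^{-1}(D)$. The embeddings $L^2\subset H^{-1}$ and $H_0^1\subset L^2$ are compact, so $\|S_{k_m}-S_A\|\to0$.
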